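# Sketched Online Newton Analyzed by a Single Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the regret bound of Luo, Agarwal, Cesa-Bianchi and Langford for the Online Newton Step with a Frequent Directions sketch (FD-SON), with the same constants. The proof follows one potential through the three steps of a round. It needs no approximation theorem for the sketch, whose shrinkage is removed by a one-line sign check. The same potential lowers the coefficient of the logarithm from the sketch size $m$ to the target rank $k<m$, and covers the epoch-based sketch used for sparse updates.

## 1 Introduction

The Online Newton Step (ONS) [6] achieves logarithmic regret on exp-concave losses, at the price of maintaining a $d\times d$ matrix. Luo et al. [9] showed that a Frequent Directions (FD) sketch [5, 7] with $m$ rows can replace this matrix. Their main result, Theorem 3, bounds the regret by a logarithmic term with coefficient $m$ plus a term proportional to the spectral tail of the gradients.

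The simplest complete proof that we know combines their argument with Liberty's later proof of the FD guarantee [8]. It consists of three telescoping arguments. The first splits the regret into a gradient sum and a diameter sum. The second bounds the gradient sum by a log-determinant plus the total shrinkage of the sketch. The third bounds the total shrinkage by the spectral tail. The total shrinkage does not appear in the theorem, which suggests a question: *Can FD-SON be analyzed without estimating how much the sketch discards?* It can, and this note makes two contributions.

**1. One potential (Section 3).** We add a linear function of the preconditioner to the potential of ONS. Its coefficient is chosen so that the shrinkage term has a favorable sign in every round and can be dropped. The theorem then follows from one telescoping sum. The only matrix-analytic tools are that projection decreases distances and that the log-determinant is concave.

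**2. A sharper bound for more sketches (Section 4).** The argument leaves a negative term unused. This term cancels all but $k$ of the logarithms, whatever the rank of the sketch.

**Related work.** Our ingredients are known, and the simplification lies in how they are combined. The distance and log-determinant calculations come from Hazan et al. [6], and the treatment of curvature is that of [9]. Our potential has the form of a relative entropy between Gaussians, which van Erven and Koolen [12] and van der Hoeven et al. [11] use to analyze unsketched Newton-type updates. The trace count behind our sign check also drives the analyses of FD in [5] and, most directly, in [8]. What we add is a choice of comparator covariance for which this count cancels the cost of shrinkage within each round.

FD has since been used in other Newton-type methods [3, 10, 13, 14] and in AdaGrad-type methods [2, 15]. To our knowledge, these works control the discarded mass by a separate estimate. Abstract conditions for FD-like sketches, similar in spirit to the one in Section 4, appear in [1], and spectral tail bounds for FD go back to [4].

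**Notation.** We write $\|v\|_A^2=v^\top Av$ and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The determinant of $A$ is $|A|$, its eigenvalues are $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$, and $\preceq$ is the positive semidefinite order.

## 2 Setup and the Algorithm

We use the setting of [9]. In round $t=1,\dots,T$, the learner sees $x_t\in\mathbb R^d$, picks $w_t$, and pays $f_t(w_t)$. Here $f_t(w)=\ell_t(w^\top x_t)$, and $\ell_t$ is convex and differentiable. For a constant $C>0$, let
$$\mathcal K_t=\{w:|w^\top x_t|\le C\},\qquad \mathcal K=\bigcap_{t=1}^T\mathcal K_t .$$
The regret against $w\in\mathcal K$ is $R_T(w)=\sum_t\big(f_t(w_t)-f_t(w)\big)$. Write $g_t=\nabla f_t(w_t)=\ell_t'(w_t^\top x_t)\,x_t$.

**Assumption 1** (Scalar Lipschitz). *For $|y|\le C$ we have $|\ell_t'(y)|\le L$.*

**Assumption 2** (Curvature). *The numbers $\sigma_t\ge0$ satisfy, for every $w\in\mathcal K$,*
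$$f_t(w_t)-f_t(w)\le g_t^\top(w_t-w)-\tfrac{\sigma_t}{2}\big(g_t^\top(w_t-w)\big)^2 .$$

Assumption 2 is exactly the inequality used in [9]. That paper states it for pairs of points in $\mathcal K$, but applies it at the iterate $w_t$, which is only known to lie in $\mathcal K_t$. Appendix C shows that the theorem is false if curvature is required on $\mathcal K$ alone.

Fix $\alpha>0$, a sketch size $1\le m\le d$, and parameters $\eta_t\ge0$. Put $\hat g_t=\sqrt{\sigma_t+\eta_t}\,g_t$ and $A_t=\alpha I+S_t^\top S_t$, where $S_t$ is the sketch defined below.

> **Algorithm 1: FD-SON [9]**
>
> Start from $u_1=0$ and $S_0=0\in\mathbb R^{m\times d}$. For $t=1,\dots,T$:
>
> 1. **Projection.** Play $w_t=\arg\min_{v\in\mathcal K_t}\|v-u_t\|_{A_{t-1}}$.
> 2. **Sketch update.** Write $S_{t-1}^\top S_{t-1}+\hat g_t\hat g_t^\top=V_t^\top\Sigma_tV_t$, where $V_t\in\mathbb R^{m\times d}$ has orthonormal rows and $\Sigma_t$ is diagonal with smallest diagonal entry $\rho_t$. Set $S_t=(\Sigma_t-\rho_tI)^{1/2}V_t$.
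> 3. **Newton step.** Set $u_{t+1}=w_t-A_t^{-1}g_t$.

The decomposition in step 2 exists because each $S_t$ has a zero row. Let $P_t=V_t^\top V_t$, an orthogonal projection of rank $m$. By construction,
$$A_t\succeq A_0=\alpha I,\qquad A_t-A_{t-1}=\hat g_t\hat g_t^\top-\rho_tP_t,\qquad \rho_t\ge0. \tag{1}$$

## 3 Regret via a Single Potential

Let $G_T$ be the matrix with rows $\hat g_1^\top,\dots,\hat g_T^\top$, and let $\Omega_k=\sum_{i>k}\lambda_i(G_T^\top G_T)$.

**Theorem 1** ([9, Theorem 3]). *Let Assumptions 1 and 2 hold with $\sigma_t\ge\sigma\ge0$. Let $\eta_t$ be non-increasing, and put $c=\sigma+\eta_T>0$. For every $w\in\mathcal K$ and $k\in\{0,\dots,m-1\}$, FD-SON satisfies*
$$R_T(w)\le\frac\alpha2\|w\|_2^2+2(CL)^2\sum_{t=1}^T\eta_t+\frac{m}{2c}\ln\Big(1+\frac{\operatorname{tr}(S_T^\top S_T)}{m\alpha}\Big)+\frac{m\,\Omega_k}{2(m-k)\,c\,\alpha}.$$

To define the potential, take an orthonormal eigenbasis of $G_T^\top G_T$, ordered by decreasing eigenvalue. Let $Q$ be the orthogonal projection onto the span of its last $d-k$ vectors, and set
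$$\Phi(u,A)=c\,\|u-w\|_A^2-\ln|A|+\langle W,A\rangle,\qquad W=\frac{m}{(m-k)\alpha}\,Q. \tag{2}$$
The analysis concerns one realized run, so $W$ may be chosen in hindsight, as $w$ is.

The first two terms of (2) suffice for unsketched ONS. The third is there to pay for shrinkage. Removing $\rho_tP_t$ from the matrix raises $-\ln|A|$ by at most $m\rho_t/\alpha$. But $P_t$ has trace $m$, of which at most $k$ lies outside the range of $Q$. The same removal therefore lowers $\langle W,A\rangle$ by at least $m\rho_t/\alpha$.

In exchange, inserting $\hat g_t$ costs $\hat g_t^\top W\hat g_t$, and these costs add up to the tail term of the theorem. Appendix A gives the full proof, in which the sign check (4) takes the place of the FD approximation theorem.

## 4 Sharper Bounds and Epoch-Based Sketches

For sparse updates, [9, Algorithm 6] uses an epoch-based version of FD. It appends the vectors $\hat g_t$ to the sketch and shrinks only once every $m$ rounds. A shrink replaces the eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $S^\top S$ by $\max\{\mu_i-\mu_m,0\}$.

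For either version, the discarded matrix $\Delta_t=A_{t-1}+\hat g_t\hat g_t^\top-A_t$ is zero or has eigenvalues $\min\{\mu_i,\mu_m\}$. Its top $m$ eigenvalues are thus equal, as observed in [8], and so
$$0\preceq\Delta_t\preceq\frac{\operatorname{tr}\Delta_t}{m}\,I. \tag{3}$$
This is the only property of the sketch that we need.

**Theorem 2.** *Replace step 2 of Algorithm 1 by any rule that satisfies (3), with any number of rows in $S_t$. Under the hypotheses of Theorem 1,*
$$R_T(w)\le\frac\alpha2\|w\|_2^2+2(CL)^2\sum_{t=1}^T\eta_t+\frac{k}{2c}\ln\Big(1+\frac{\operatorname{tr}(S_T^\top S_T)}{k\alpha}\Big)+\frac{m\,\Omega_k}{2(m-k)\,c\,\alpha},$$
*where the logarithmic term is zero if $k=0$.*

The proof is in Appendix B. Since $x\mapsto x\ln(1+a/x)$ is non-decreasing for $a\ge0$, this bound is never worse than that of Theorem 1. In particular, it confirms the regret bound asserted for the epoch-based sketch in [9, Theorem 5]. The argument of [9] does not give that bound verbatim, because it uses $\operatorname{rank}S_T\le m$, and within an epoch the rank can reach $2m-2$.

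## References

[1] A. Desai, M. Ghashami, and J. M. Phillips. Improved practical matrix sketching with guarantees. arXiv:1501.06561, 2015.

[2] V. Feinberg, X. Chen, Y. J. Sun, R. Anil, and E. Hazan. Sketchy: Memory-efficient adaptive regularization with frequent directions. In *NeurIPS*, 2023.

[3] D. Garber and B. Kretzu. Projection-free online exp-concave optimization. In *COLT*, 2023.

[4] M. Ghashami and J. M. Phillips. Relative errors for deterministic low-rank matrix approximations. In *SODA*, 2014.

[5] M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff. Frequent directions: Simple and deterministic matrix sketching. *SIAM Journal on Computing*, 45:1762–1792, 2016.

[6] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

[7] E. Liberty. Simple and deterministic matrix sketching. In *KDD*, 2013.

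[8] E. Liberty. Even simpler deterministic matrix sketching. arXiv:2202.01780, 2022.

[9] H. Luo, A. Agarwal, N. Cesa-Bianchi, and J. Langford. Efficient second order online learning by sketching. In *NIPS*, 2016. Numbering follows the revised version of arXiv:1602.02202.

[10] L. Luo, C. Chen, Z. Zhang, W.-J. Li, and T. Zhang. Robust frequent directions with application in online learning. *JMLR*, 20, 2019.

[11] D. van der Hoeven, T. van Erven, and W. Kotłowski. The many faces of exponential weights in online learning. In *COLT*, 2018.

[12] T. van Erven and W. M. Koolen. MetaGrad: Multiple learning rates in online learning. In *NIPS*, 2016.

[13] T. van Erven, W. M. Koolen, and D. van der Hoeven. MetaGrad: Adaptation using multiple learning rates in online learning. arXiv:2102.06622, 2021.

[14] Y.-H. Wang, P. Zhao, and Z.-H. Zhou. A simple, optimal and efficient algorithm for online exp-concave optimization. arXiv:2512.23190, 2025.

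[15] S. Yang, Y. Wan, Y. Wang, and L. Zhang. Efficient preconditioned optimization methods with frequent directions. arXiv:2610.16792, 2026.

---

# Supplementary material

## A Proof of Theorem 1

We use two textbook facts about positive definite matrices $A$ and $A'$.

- **(F1)** If $p$ is the $\|\cdot\|_A$-projection of $u$ onto a closed convex set containing $w$, then $\|p-w\|_A\le\|u-w\|_A$. This follows from the optimality condition $(u-p)^\top A(p-w)\ge0$.
- **(F2)** $\ln|A'|-\ln|A|\le\langle A^{-1},A'-A\rangle$. This is $\ln x\le x-1$, summed over the eigenvalues of $A^{-1/2}A'A^{-1/2}$.

*Proof.* Take $\Phi$, $W$ and $Q$ from (2). Write $\Phi_t=\Phi(u_{t+1},A_t)$ and $z_t=w_t-w$. We follow the three steps of round $t$.

*Projection.* Since $w\in\mathcal K_t$, (F1) gives $\Phi(w_t,A_{t-1})-\Phi_{t-1}\le0$.

*Sketch update.* The gradient of $\Phi(w_t,\cdot)$ at $A_t$ is $X_t=c\,z_tz_t^\top-A_t^{-1}+W$. We have $A_t^{-1}\preceq I/\alpha$ and $\langle Q,P_t\rangle=m-\langle I-Q,P_t\rangle\ge m-k$. Hence
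$$\langle X_t,P_t\rangle\ \ge\ 0-\frac m\alpha+\frac m\alpha\ =\ 0. \tag{4}$$
By (F2), followed by (1) and (4),
$$\Phi(w_t,A_t)-\Phi(w_t,A_{t-1})\ \le\ \langle X_t,A_t-A_{t-1}\rangle\ \le\ \hat g_t^\top X_t\hat g_t. \tag{5}$$

*Newton step.* Expanding the square and using $c\le\sigma_t+\eta_t$,
$$\Phi_t-\Phi(w_t,A_t)=-2c\,g_t^\top z_t+c\,g_t^\top A_t^{-1}g_t\ \le\ -2c\,g_t^\top z_t+\hat g_t^\top A_t^{-1}\hat g_t .$$

When the three steps are added, the terms containing $A_t^{-1}$ cancel. Assumption 1 gives $|g_t^\top z_t|\le2CL$, so by Assumption 2,
$$
\begin{aligned}
\Phi_t-\Phi_{t-1}&\le-2c\,g_t^\top z_t+c(\sigma_t+\eta_t)(g_t^\top z_t)^2+\hat g_t^\top W\hat g_t\\
&\le-2c\big(f_t(w_t)-f_t(w)\big)+4c(CL)^2\eta_t+\hat g_t^\top W\hat g_t .
\end{aligned}
$$
Sum over $t$, use $\sum_t\hat g_t^\top Q\hat g_t=\Omega_k$, and drop the nonnegative distance term of $\Phi_T$. With $B=S_T^\top S_T$, this gives
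$$2c\,R_T(w)\le c\alpha\|w\|_2^2+4c(CL)^2\sum_{t=1}^T\eta_t+\frac{m\,\Omega_k}{(m-k)\alpha}+\ln\Big|I+\frac B\alpha\Big|-\langle W,B\rangle. \tag{6}$$
Here $\langle W,B\rangle\ge0$. Since $B$ has at most $m$ nonzero eigenvalues, AM–GM gives $|I+B/\alpha|\le\big(1+\frac{\operatorname{tr}B}{m\alpha}\big)^m$. Dividing by $2c$ proves the theorem. $\square$

## B Proof of Theorem 2

*Proof.* By (3), $\langle I-Q,\Delta_t\rangle\le\frac km\operatorname{tr}\Delta_t$, and therefore
$$\langle W,\Delta_t\rangle\ \ge\ \frac{\operatorname{tr}\Delta_t}{\alpha}\ \ge\ \langle A_t^{-1},\Delta_t\rangle .$$
Thus $\langle X_t,\Delta_t\rangle\ge0$, which gives (5). No other step leading to (6) depends on the sketching rule, so (6) still holds.

Let $b_1,\dots,b_d\ge0$ be the diagonal entries of $B/\alpha$ in the eigenbasis that defines $Q$. Since $W\succeq Q/\alpha$, we have $\langle W,B\rangle\ge\sum_{i>k}b_i$. By Hadamard's inequality, the determinant of a positive definite matrix is at most the product of its diagonal entries. Together with $\ln(1+b)\le b$ and AM–GM, this yields
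$$\ln\Big|I+\frac B\alpha\Big|-\langle W,B\rangle\le\sum_{i=1}^d\ln(1+b_i)-\sum_{i>k}b_i\le\sum_{i\le k}\ln(1+b_i)\le k\ln\Big(1+\frac{\operatorname{tr}B}{k\alpha}\Big).$$
Substitute this into (6) and divide by $2c$. $\square$

## C Curvature Is Needed at the Iterates

The following example satisfies the curvature inequality for all pairs of points in $\mathcal K$, yet violates the bound of Theorem 1.

Take $T=3$, $d=m=2$, $k=1$, $C=\alpha=\sigma=\sigma_t=1$ and $\eta_t=0$. Let $x_1=x_2=e_1$ and $x_3=5e_1$, so that $\mathcal K=\{w:|w^\top e_1|\le1/5\}$. The losses are
$$\ell_1(y)=(y-\tfrac12)^2,\qquad \ell_2(y)=100\,\big(\max\{y-\tfrac15,0\}\big)^2,\qquad \ell_3=0 .$$
Assumption 1 holds with $L=160$. On $\mathcal K$, the curvature inequality holds for $f_1$ because $\ell_1'(y)^2\le(7/5)^2<2$ when $|y|\le1/5$. It holds for $f_2$ and $f_3$ because they vanish on $\mathcal K$, together with their gradients.

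FD-SON plays $w_1=0$ and then $w_2=e_1/2\notin\mathcal K$, so $R_3(0)=\ell_2(1/2)=9$. The gradients are $-e_1$, $60e_1$ and $0$. Hence nothing is shrunk, $\Omega_1=0$, and $\operatorname{tr}(S_3^\top S_3)=3601$. The bound of Theorem 1 at $w=0$ would be $\ln(1+3601/2)<8$, which is less than the regret.
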